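# The optimal rate of stationary linear methods for asynchronous kernel ridgeless regression

Claude

*Autonomous unpublished manuscript*

## Abstract

AsyncEigenPro, due to Giri, Belkin and Pandit, trains a kernel machine on several GPUs by giving each a random shard of the data and a spectral preconditioner. We ask how fast any method of this kind can converge. We study stationary linear methods, which may know the kernel matrix and use any preconditioner, momentum and batch size. They must tolerate one race: with an unknown probability, one group of processors reads just before the other group writes.

For every positive definite kernel matrix and every partition, we find the optimal asymptotic rate of the mean iterate exactly. Its time constant is $1+\frac14\cot^2\omega$ rounds, where $\omega$ is the smallest angle between the spans of the two groups' data in the RKHS. For a random partition and polynomially decaying eigenvalues, this is with high probability of the order of the *unpreconditioned* condition number, which plain SGD attains. In that setting, preconditioning, momentum and additional processors improve the asymptotic rate by at most a constant factor. For kernels bounded below by a positive constant, we also give an execution on which AsyncEigenPro diverges once its learning rate exceeds an explicit threshold.

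## 1 Introduction

Kernel ridgeless regression on data $\{(x_i,y_i)\}_{i=1}^n$ returns the interpolant $\sum_i\alpha_i^*k(x_i,\cdot)$, where
$$K\alpha^*=y,\qquad K_{ij}=k(x_i,x_j).$$
Throughout, $K$ is positive definite. We write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $K/n$, and set $\kappa=\lambda_1/\lambda_n$ and $\beta=\max_iK_{ii}$.

Gradient descent needs about $\kappa$ iterations per digit of accuracy. EigenPro [12] flattens the top $q$ eigenvalues in order to reduce this to about $\lambda_{q+1}/\lambda_n$. Giri, Belkin and Pandit [8] run EigenPro on $G$ processors without locks, each writing only to its own shard of $\alpha$. Their Theorem 1 states that the preconditioned rate persists, up to an error floor proportional to the delay. We determine which rate is possible without a floor, for their algorithm and for any stationary linear replacement.

### 1.1 Main contributions

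**An exact optimal rate:** We attach a number $\chi$ to every kernel matrix and delay pattern. A stationary linear method that works however often the pattern occurs has time constant at least $1+\chi/4$ (Theorem 1). For the mean iterate, this is tight within a factor 4 whenever delays are at most one round. It is exact for a race between two groups of processors.

**Random partitions remove the gain:** Suppose $\lambda_i\asymp i^{-p}$, $\beta=O(1)$, and the partition is random. With high probability, the optimal time constant under the race is $\Theta(\kappa)$ for every $G\ge2$ (Theorem 2 and Corollary 2).

**A divergent execution:** If all entries of $K$ are at least $k_{\min}>0$, AsyncEigenPro can diverge for every learning rate $\eta\ge6\beta/k_{\min}^2$ (Theorem 3). This includes learning rates allowed by [8, Thm. 1].

Table 1: Best time constant of the mean iterate among stationary linear methods, in the setting of Corollary 2.

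| What the processors read | Rounds |
|---|---|
| The current iterate | $1$ |
| A common snapshot, possibly one round old | at most $2$ |
| Own shard current, other shards possibly one round old | $\Theta(\kappa)$ |

### 1.2 Prior work

**Lower bounds with delays:** For quadratics and a constant delay $\tau$, Arjevani, Shamir and Srebro [3] show that gradient descent has complexity of order $\tau\kappa$, and that methods confined to the span of past gradients need order $\tau\sqrt\kappa$. Woodworth et al. [15] give oracle lower bounds for delayed updates. These results concern a worst-case objective and do not apply to a method that may multiply by $K^{-1}$. The lower bounds in [1, 6] concern particular algorithms. To our knowledge, Theorem 1 is the first rate lower bound for asynchronous methods that holds on each fixed matrix and allows arbitrary preconditioning and memory.

**Asynchronous linear solvers:** Chazan and Miranker [7] characterize when a given iteration converges under all delays. Avron, Druinsky and Gupta [4] prove rates for randomized asynchronous solvers. Carson and Ma [5] extend these to processors whose own coordinates are current, as they are here. Our Proposition 1 is a simple bound of the same type, included for comparison.

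**Stationary methods and robust control:** The study of linear methods with random coefficients through their mean iterates follows [2]. Our main proof adapts Tannenbaum's conformal mapping approach to gain margins [13] and the Schwarz lemma for the spectral radius [9]. Gain margins have already been used for optimization lower bounds when the curvature is unknown [14]. Here the curvature is known and the frequency of delays is unknown.

## 2 EigenPro and other linear methods

### 2.1 Background on AsyncEigenPro

The indices are split into equal shards $\mathcal D_1,\dots,\mathcal D_G$, with $G\ge2$. Processor $r$ picks $s$ Nyström points in its shard. Let $(\sigma_i,v_i)$ be the eigenpairs of their kernel matrix in decreasing order, with the unit vectors $v_i$ padded by zeros to length $n$. For $q<s$, put
$$M_r=\sum_{i\le q}\frac1{\sigma_i}\Big(1-\frac{\sigma_{q+1}}{\sigma_i}\Big)v_iv_i^\top .$$
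In one iteration the processor reads a possibly outdated vector $\widehat\alpha$ and draws $m$ uniform indices from $\mathcal D_r$. If the diagonal matrix $C$ counts these draws, the two writes are
$$\alpha\leftarrow\alpha+b,\qquad\text{then}\qquad\alpha\leftarrow\alpha-M_rKb,\qquad\text{where }\ b=-\frac\eta mC(K\widehat\alpha-y).\tag{1}$$

### 2.2 Stationary linear methods

We count time in *rounds*, in which every processor performs one iteration. The iterate at the start of round $k$ is $\alpha_k$, with $\alpha_k=0$ for $k\le0$. Processor $r$ reads $\widehat\alpha_k^{(r)}$. The residuals seen by the processors form the vector
$$g_k(i)=\big(K\widehat\alpha_k^{(r)}-y\big)_i,\qquad i\in\mathcal D_r .$$

A *linear machine* with inputs $p_k$ has a state of any finite dimension. It starts at $\xi_0=0$, updates by $\xi_{k+1}=U_k\xi_k+V_kp_k$, and outputs $O\xi_k$ for a fixed matrix $O$.

**Definition 1 (Stationary linear method).** We allow two types.

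- A *residual method* is one machine with input $g_k$ and output $\alpha_k$.
- A *local method* has one machine per processor. Machine $r$ takes $\widehat\alpha_k^{(r)}$ and the labels on $\mathcal D_r$ as input, and outputs the coordinates of $\alpha_k$ in $\mathcal D_r$.

The matrices $U_k,V_k$ of all machines may be random. They are integrable, jointly i.i.d. across rounds, and independent of the delays. Their law may depend on $K$ and the partition in any way, but not on $y$.

Given its Nyström points, AsyncEigenPro is of both types. Residual methods include minibatch SGD with any global preconditioner, constant-parameter momentum, and block coordinate descent with exact solves on random batches. They need not keep their writes disjoint. Local methods keep their writes disjoint but need not be built from residuals.

## 3 Asynchronous schedules

In round $k$, processor $r$ reads coordinate $j$ with delay $d_k(r,j)\in\{0,1,2,\dots\}$:
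$$\widehat\alpha_k^{(r)}(j)=\alpha_{k-d_k(r,j)}(j).$$
As in [8], a processor's own coordinates are current, so $d_k(r,j)=0$ for $j\in\mathcal D_r$.

**Definition 2 (Pattern and intensity).** A *delay pattern* is a distribution on such arrays $d$, with bounded entries. At *intensity* $\theta\in[0,1]$, each round independently draws $d_k$ from the pattern with probability $\theta$, and has $d_k=0$ otherwise. A method may depend on the pattern but not on $\theta$.

Our main example is the *race*. Let $B$ consist of $\lfloor G/2\rfloor$ processors and let $A$ consist of the others. We use the same letters for their sets of indices. The race has $d(r,j)=1$ when $r\in A$ and $j\in B$, and $d(r,j)=0$ otherwise.

The race is an ordinary execution of AsyncEigenPro. In each round, group $A$ writes, then group $B$ writes, then group $B$ reads. Group $A$ reads just before the writes of $B$ with probability $\theta$, and just after them otherwise. The iteration latency of [8] is at most $G-1$.

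## 4 The optimal rate of convergence

**Definition 3 (Time constant).** For a method and a pattern, let
$$\varrho=\sup_{\theta\in[0,1]}\ \sup_y\ \limsup_{k\to\infty}\|\mathbb E\alpha_k-\alpha^*\|^{1/k},\qquad T=\frac1{1-\varrho^2},$$
with $T=\infty$ if $\varrho\ge1$.

Suppose that $\mathbb E\|\alpha_k-\alpha^*\|^2\le C(1-1/T')^k$ for all $y$ and $\theta$. Then $T'\ge T$ by Jensen's inequality. The norm is arbitrary, and $C$ may depend on everything except $k$.

Let $D$ be the matrix of mean delays in the pattern, $D_{ij}=\mathbb E\,d(r,j)$ for $i\in\mathcal D_r$. With $\circ$ denoting the entrywise product, define
$$\chi=\text{spectral radius of }K^{-1}(K\circ D).$$

**Theorem 1 (Optimal time constant).** *Fix any positive definite $K$, any partition and any delay pattern.*

*(a) Every stationary linear method has $T\ge1+\chi/4$.*

*(b) If all delays are at most one round, the method $\alpha_{k+1}=\alpha_k-(1+\chi)^{-1}K^{-1}g_k$ has $T\le1+\chi$.*

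*(c) For the race, $\chi=\cot^2\omega$, where $\omega$ is the smallest principal angle in the RKHS between $\operatorname{span}\{k(x_i,\cdot):i\in A\}$ and $\operatorname{span}\{k(x_i,\cdot):i\in B\}$. Over all stationary linear methods,*
$$\min T=1+\tfrac14\cot^2\omega .$$

The proof is in Appendices A.1 and A.2. The methods attaining (b) and (c) use $K^{-1}$. They serve to show that the bound is sharp.

**Remark 1 (Behaviour with the delay).** The number $\chi$ scales linearly with $D$. If the late reads in the race are $d$ rounds old and have probability at most $\varepsilon$, part (a) gives $T\ge1+\frac14\varepsilon d\cot^2\omega$.

**Remark 2 (Reading one's own writes).** The analysis in [8] relies on each processor seeing its own shard without delay. This mismatch between shards is also what makes $\chi$ large. When $\omega$ is small, some directions require the two groups to add large functions that nearly cancel, and a group that wins the race sees only its own contribution. If all processors instead read the same snapshot, one round old, then $K\circ D=K$ and $\chi=1$. The proof of (b) applies unchanged and gives $T\le2$.

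The slowdown can also be seen in the total error on just two deterministic schedules.

**Corollary 1.** *Suppose the mean iterates of a stationary linear method converge geometrically to $\alpha^*$ for every $y$, under the race with $\theta=0$ and with $\theta=1$. Then*
$$\sum_{k\ge0}\big(\mathbb E_{\theta=1}\alpha_k-\mathbb E_{\theta=0}\alpha_k\big)=K^{-1}(K\circ D)\alpha^* .$$
*Hence there is a target $y\neq0$, independent of the method, for which one of the two schedules has $\sum_k\|\mathbb E\alpha_k-\alpha^*\|\ge\frac12\chi\|\alpha^*\|$, in any given norm.*

### 4.1 Randomly partitioned data

AsyncEigenPro partitions the data at random. Both groups can then represent the top eigenfunction well, which makes $\omega$ small.

**Theorem 2 (Random partitions).** *Let $K$ be any positive definite matrix, and let $j=\lceil n\lambda_1/(8\beta)\rceil$. For a uniformly random partition into $G\ge2$ equal shards, the race satisfies*
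$$1+\chi\ \ge\ \frac{\lambda_1}{32\lambda_j}\ \ge\ \frac{n\lambda_1^2}{256\beta^2}$$
*with probability at least $1-140\beta/(n\lambda_1)$.*

**Proposition 1 (Plain SGD).** *Run (1) with $M_r=0$, $\eta=1/(2G\beta)$ and any $m\ge1$. For any delays of at most one round, chosen independently of the current batches,*
$$\mathbb E\|\alpha_k-\alpha^*\|_K^2\le\Big(1-\frac{\lambda_n}{2\beta}\Big)^k\|\alpha^*\|_K^2,\qquad\text{where }\|v\|_K^2=v^\top Kv .$$

The proofs are in Appendices A.3 and A.4. On the event of Theorem 2, these results and Theorem 1 give
$$\frac{\lambda_1}{128\lambda_j}\le\min T\le\frac{2\beta}{\lambda_n}.$$
When $\lambda_1\asymp\beta$, the index $j$ is a constant fraction of $n$. This proves the following.

**Corollary 2.** *Suppose $c_1i^{-p}\le\lambda_i\le c_2i^{-p}$ for $1\le i\le n$, and $\beta\le c_2$. With probability $1-O(1/n)$ over the partition, every stationary linear method has $T=\Omega(\kappa)$ under the race. Plain SGD with batch size one attains $O(\kappa)$, even in mean square. The constants depend only on $c_1,c_2,p$.*

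### 4.2 Effect of the number of processors

**Remark 3 (No asymptotic speedup).** The lower bound in Corollary 2 does not depend on $G$, $m$ or $q$. A version of [8, Thm. 1] without the floor would contract by $1-\eta\lambda_n/2$ per iteration, giving $T\le1+2/(G\eta\lambda_n)$. In the setting of Corollary 2, for large $n$, this forces $\eta=O(1/(G\lambda_1))$. That is the order of the unpreconditioned learning rate in Proposition 1.

**Remark 4 (Scope).** The slow directions may carry little weight in typical labels. Our asymptotic bounds are therefore compatible with the speedups measured at a fixed training loss in [8]. They also do not cover nonlinear methods, or methods whose coefficients change with the round. For example, a method that knows a bound on the delay can pause its writes until all reads are current, as in [15]. This amounts to synchronizing.

## 5 Examples

**The Laplace kernel on a grid:** Take $k(x,x')=e^{-|x-x'|}$ and $x_i=i/n$, so that $K_{ij}=a^{|i-j|}$ with $a=e^{-1/n}$. This is the Kac–Murdock–Szegő matrix [10]. It has $\lambda_i\asymp i^{-2}$, and its inverse is tridiagonal with off-diagonal entries $-a/(1-a^2)$.

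For two random shards, the optimal time constant under the race is $\Theta(n^2)$ with high probability. For the left and right halves of the grid, $(K^{-1})_{BA}$ has one nonzero entry. Appendix A.2 then gives $\chi=a^2/(1-a^2)$, so the optimum is $\Theta(n)$. The random partition costs a factor of order $n$.

**A read between the two writes:** So far, no read has fallen inside an iteration of AsyncEigenPro. The algorithm permits this, and the result can be divergence. Number the individual iterations $t=0,1,\dots$, with the processors taking turns, and let $b_t$ be the first write of iteration $t$. Suppose that each read falls between the two writes of the preceding iteration:
$$\widehat\alpha_0=\alpha_0=0,\qquad\widehat\alpha_{t+1}=\alpha_t+b_t,\qquad\alpha_{t+1}=\alpha_t+(I-M_{r(t)}K)b_t.\tag{2}$$
Only one update is in progress at any read, and two processors suffice.

**Theorem 3 (Divergence).** *Suppose $K_{ij}\ge k_{\min}>0$ for all $i,j$, and $\eta\ge6\beta/k_{\min}^2$. For every partition, every choice of Nyström points and every sequence of batches, execution (2) with $y=(1,\dots,1)$ satisfies*
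$$\|\alpha_{t+1}-\alpha_t\|_1\ge c\,(\eta k_{\min}/2)^t,$$
*where $c>0$ does not depend on $t$. For each such choice, the iterates are unbounded for all $y$ outside a proper subspace.*

The proof is in Appendix A.5.

Theorem 1 of [8] allows $\eta=m/(\beta+(m-1)\sigma_{q+1}/s)$. Since $\sigma_{q+1}/s\le\beta/(q+1)$, this is at least $\min(m,q)/(2\beta)$. For a Laplace kernel whose bandwidth is at least the diameter of the data, Theorem 3 therefore applies once $\min(m,q)\ge89$.

Thus the bound in [8] cannot hold for all executions of the algorithm. Its Lemma 3 assumes that the expected loss at the vector read stays below the initial loss, and this fails in (2).

## A Proofs

The *transform* of a sequence $v_k$ is $\sum_{k\ge0}v_kz^{-k}$. Put $u(z)=1-1/z$, so that the constant sequence $y$ has transform $y/u$. Let $a(z)$ be the transform of $\mathbb E\alpha_k$.

**Lemma 1 (Mean dynamics).** *For every stationary linear method there are rational matrix functions $W_\theta$ and $L$, with $L$ independent of $\theta$, such that*
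$$a=W_\theta\,y/u,\qquad(I-\theta L)W_\theta=W_0,\qquad L(\infty)=0.\tag{3}$$
*If $W_0$ is analytic at $1$ and $W_0(1)=K^{-1}$, then*
$$L(z)=(z-1)K^{-1}(K\circ D)+O(|z-1|^2).\tag{4}$$

*Proof.* Define $D(z)_{ij}=\mathbb E\sum_{0\le l<d(r,j)}z^{-l}$ for $i\in\mathcal D_r$, so that $D(1)=D$. The array $d_k$ is independent of $\alpha_0,\dots,\alpha_k$, and $1-z^{-d}=u\sum_{l<d}z^{-l}$. Hence the mean of $\widehat\alpha_k^{(r)}(j)$ has transform
$$\big(1-\theta uD(z)_{ij}\big)a_j(z),\qquad i\in\mathcal D_r .$$

The matrices $U_k,V_k$ are independent of the current state and input. So a machine multiplies the transform of its mean input by $O(zI-\mathbb EU_0)^{-1}\mathbb EV_0$. This function is rational and vanishes at infinity. All transforms converge for large $|z|$, because the means satisfy a linear recurrence with constant coefficients.

For a residual method, call this multiplier $-H$. Then
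$$a=-H\big[(K-\theta u\,K\circ D(z))a-y/u\big].$$
For a local method, collect the multipliers of the reads into $F$ and those of the labels into a block diagonal matrix $H$. Then
$$a=(F-\theta u\,F\circ D(z))a+Hy/u .$$
Both equations have the form $(I+X-\theta uY)a=Hy/u$, where
$$(X,Y)=\big(HK,\ H(K\circ D(z))\big)\qquad\text{or}\qquad(X,Y)=\big(-F,\ -F\circ D(z)\big).$$
In both cases $X$ and $Y$ vanish at infinity. So (3) holds with
$$W_\theta=(I+X-\theta uY)^{-1}H,\qquad L=u(I+X)^{-1}Y .$$

For a residual method, $L=uW_0(K\circ D(z))$, which gives (4).

For a local method, put $Z=W_0^{-1}$. It is analytic at $1$, with $Z(1)=K$, and $I+X=HZ$. Then
$$Y\overset{(a)}=(I+X)\circ D(z)=(HZ)\circ D(z)\overset{(b)}=H\,(Z\circ D(z)).$$
Here (a) holds because $D(z)$ has zero diagonal. Step (b) holds because $H$ is block diagonal and the rows of $D(z)$ within a shard are equal. Hence $L=uW_0(Z\circ D(z))$, which again gives (4). ∎

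We will also use the identity
$$W_\theta(z)y=K^{-1}y+u(z)\sum_{k\ge0}(\mathbb E\alpha_k-\alpha^*)z^{-k}.\tag{5}$$
Fix $0\le\varrho<1$. By (5) and the root test, $\limsup_k\|\mathbb E\alpha_k-\alpha^*\|^{1/k}\le\varrho$ for all $y$ if and only if $W_\theta$ is analytic on $|z|>\varrho$ and $W_\theta(1)=K^{-1}$.

### A.1 Proof of Theorem 1(a) and Corollary 1

We show that the spectrum of $L$ avoids a ray, and then use this to bound $L'(1)$.

Assume $T<\infty$, and let $\varrho\in(0,1)$ be any number at least as large as the rate in Definition 3. Put $\Omega=\{|z|>\varrho\}\cup\{\infty\}$. Every $W_\theta$ is analytic on $\Omega$ and equals $K^{-1}$ at $1$. In particular, (4) holds.

Let $E$ be the set of poles of $L$ and zeros of $\det W_0$. It is finite, since these functions are rational and $\det W_0(1)\ne0$. For $z\in\Omega\setminus E$, identity (3) shows that $I-\theta L(z)$ is invertible for every $\theta\in[0,1]$. Therefore
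$$L(z)\text{ has no eigenvalue in }[1,\infty).$$

The function
$$\psi(x)=\frac{1-\sqrt{1-x}}{1+\sqrt{1-x}}=\frac x4+O(x^2)$$
maps $\mathbb C\setminus[1,\infty)$ conformally onto the unit disc. Its inverse is $\psi^{-1}(v)=4v/(1+v)^2$. For an integer $l\ge1$, use the holomorphic functional calculus to define
$$h_l(z)=\operatorname{tr}\big(\psi(L(z))^l\big).$$
This function is analytic on $\Omega\setminus E$ and bounded by $n$, so it extends analytically to $\Omega$. Since $L$ vanishes at $1$ and at $\infty$, $h_l$ vanishes to order at least $l$ at both points.

Now consider
$$\Phi(z)=\frac{\varrho^2(z-1)}{z(z-\varrho^2)}.\tag{6}$$
It is analytic on the closure of $\Omega$, and its only zeros there are simple zeros at $1$ and $\infty$. On $|z|=\varrho$ we have $|z-\varrho^2|=\varrho|z-1|$, so $|\Phi|=1$. Hence $|\Phi|<1$ on $\Omega$.

The quotient $h_l/\Phi^l$ is analytic on $\Omega$, and the maximum principle bounds it by $n$. Let $z\to1$, and use (4) and $\Phi'(1)=\varrho^2/(1-\varrho^2)$. We obtain
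$$\Big|\operatorname{tr}\Big[\big(\tfrac14K^{-1}(K\circ D)\big)^l\Big]\Big|\le n\Big(\frac{\varrho^2}{1-\varrho^2}\Big)^l .$$

For any matrix $M$, the quantity $\limsup_l|\operatorname{tr}M^l|^{1/l}$ equals its spectral radius. Indeed, $\sum_{l\ge0}x^l\operatorname{tr}M^l=\sum_\nu(1-\nu x)^{-1}$ has a pole at $1/\nu$ for each nonzero eigenvalue $\nu$. It follows that $\chi/4\le\varrho^2/(1-\varrho^2)$. Equivalently, $1/(1-\varrho^2)\ge1+\chi/4$, which proves (a). ∎

For Corollary 1, identity (3) shows that the difference of the two mean sequences has transform
$$(W_1-W_0)y/u=LW_1y/u.$$
The difference is summable, so we may let $z\to1$. By (4), the limit is $K^{-1}(K\circ D)\alpha^*$. Appendix A.2 shows that $-\chi$ is an eigenvalue of $K^{-1}(K\circ D)$. Take $\alpha^*$ to be a corresponding real eigenvector and apply the triangle inequality. ∎

### A.2 Proof of Theorem 1(b) and (c)

Let $w$ be a real rational scalar function with $w(\infty)=0$ and $w(1)=1$. Put $H=\frac w{1-w}K^{-1}$. Every real rational matrix that vanishes at infinity is the multiplier of a deterministic linear machine [11], so $-H$ defines a residual method.

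When delays are at most one round, $D(z)=D$. The formulas in Lemma 1 give $W_0=wK^{-1}$ and
$$W_\theta=\big(I-\theta uw\,K^{-1}(K\circ D)\big)^{-1}wK^{-1}.$$
By (5), the method has rate at most $\varrho$ provided that $w$ is analytic on $|z|>\varrho$ and
$$\theta\nu\,u(z)w(z)\ne1\tag{7}$$
there, for all $\theta\in[0,1]$ and all eigenvalues $\nu$ of $K^{-1}(K\circ D)$. If $\chi=0$, the choice $w=1/z$ gives $T=1$ in both parts. Assume now that $\chi>0$.

**Part (b).** Choose $\varrho$ with $\varrho^2/(1-\varrho^2)=\chi$, and let $w=(1-\varrho^2)/(z-\varrho^2)$. Then $uw=\Phi/\chi$, so $|\theta\nu uw|\le|\Phi|<1$ and (7) holds. Moreover, $H=(1+\chi)^{-1}K^{-1}/(z-1)$, which is the stated method.

**Part (c).** Let $Q_A$ and $Q_B$ be the coordinate projections. For the race, $K\circ D=Q_AKQ_B$. The nonzero eigenvalues of $K^{-1}Q_AKQ_B$ are those of
$$(K^{-1})_{BA}K_{AB}=I-(K^{-1})_{BB}K_{BB}.$$
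By the Schur complement formula, $(K^{-1})_{BB}=(K_{BB}-K_{BA}K_{AA}^{-1}K_{AB})^{-1}$. So the eigenvalues of $(K^{-1})_{BB}K_{BB}$ are $1/(1-c_i^2)$, where the $c_i$ are the singular values of $K_{AA}^{-1/2}K_{AB}K_{BB}^{-1/2}$. These are the cosines of the principal angles. Hence every $\nu$ lies in $[-\chi,0]$, and
$$1+\chi=\lambda_{\max}\big((K^{-1})_{BB}K_{BB}\big)=1+\cot^2\omega.\tag{8}$$

Choose $\varrho$ with $\varrho^2/(1-\varrho^2)=\chi/4$, and let
$$w=\frac{1-\varrho^2}{(z-\varrho^2)(1-\Phi)^2}.$$
This function is analytic on $|z|>\varrho$, with $w(1)=1$ and $w(\infty)=0$. It satisfies
$$-\chi uw=\frac{-4\Phi}{(1-\Phi)^2}=\psi^{-1}(-\Phi)\notin[1,\infty).$$
The number $\theta\nu uw$ equals $-\chi uw$ multiplied by a factor in $[0,1]$, so it cannot equal $1$. Thus (7) holds and $T\le1+\chi/4$. Part (a) gives equality. ∎

### A.3 Proof of Theorem 2

Let $\varphi$ be a unit top eigenvector of $K$, and put $\delta=\beta/(n\lambda_1)$. Since $K\succeq n\lambda_1\varphi\varphi^\top$, we have $\varphi_i^2\le\delta$ for all $i$. Let $\Pi$ project onto the eigenvectors with indices $j,\dots,n$. Then
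$$1+\chi\overset{(a)}=\lambda_{\max}\big(K^{1/2}Q_BK^{-1}Q_BK^{1/2}\big)\ge n\lambda_1\,\varphi^\top Q_BK^{-1}Q_B\varphi\overset{(b)}\ge\frac{\lambda_1}{\lambda_j}\|\Pi Q_B\varphi\|_2^2,$$
where (a) is (8) and (b) uses $K^{-1}\succeq\Pi/(n\lambda_j)$. It remains to show that $S=\|\Pi Q_B\varphi\|_2^2$ is at least $1/32$ with the stated probability.

Generate $B$ as follows. If $G$ is odd, first set aside one random shard for $A$. Pair the remaining indices uniformly at random. Then put one index from each pair into $B$, using independent fair signs $\epsilon_e$.

The sum of $\varphi_i^2$ over the shard set aside has mean at most $1/3$. Its variance is at most $\frac13\sum_i\varphi_i^4\le\delta/3$, because membership indicators are negatively correlated. By Chebyshev's inequality, the sum is at most $1/2$ except with probability $12\delta$. Condition on such a shard and on the pairing.

For a pair $e=\{i,i'\}$, let $f_e$ have entries $\varphi_i$ and $-\varphi_{i'}$ in these two positions, and zeros elsewhere. Then
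$$\Pi Q_B\varphi=v+R\epsilon,$$
where $v$ is fixed and $R$ has columns $\frac12\Pi f_e$.

The vectors $f_e$ are orthogonal, with $\|f_e\|_2^2\le2\delta$ and $\sum_e\|f_e\|_2^2\ge1/2$. The projection $I-\Pi$ has rank $j-1\le1/(8\delta)$. Therefore
$$\|R\|_{\rm op}^2\le\frac\delta2,\qquad\|R\|_F^2\ge\frac14\Big(\frac12-2\delta(j-1)\Big)\ge\frac1{16}.$$
Expanding $S$ in the signs gives $\mathbb ES=\|v\|_2^2+\|R\|_F^2\ge1/16$ and
$$\operatorname{Var}S=4\|R^\top v\|_2^2+2\sum_{e\ne e'}(R^\top R)_{ee'}^2\le4\|R\|_{\rm op}^2\,\mathbb ES\le2\delta\,\mathbb ES .$$
By Chebyshev's inequality, $\mathbb P(S<\mathbb ES/2)\le8\delta/\mathbb ES\le128\delta$. The total failure probability is at most $140\delta$.

The second inequality of the theorem follows from $j\lambda_j\le\operatorname{tr}(K/n)\le\beta$. ∎

### A.4 Proof of Proposition 1

Put $e_k=\alpha_k-\alpha^*$, $\Delta_k=\alpha_{k+1}-\alpha_k$ and $\gamma=\eta G/n=1/(2n\beta)$. Condition on everything before the batches of round $k$. Then
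$$\mathbb E\Delta_k=-\gamma g_k,\qquad\mathbb E\|\Delta_k\|_1^2\le\gamma^2n\|g_k\|_2^2,$$
where the second bound is Cauchy–Schwarz over the $Gm$ draws. Since $|K_{ij}|\le\beta$, we also have
$$\|\Delta_k\|_K^2\le\beta\|\Delta_k\|_1^2,\qquad\|g_k-Ke_k\|_2^2\le n\beta^2\|\Delta_{k-1}\|_1^2 .$$

Write $F_k=\mathbb E\|e_k\|_K^2$ and $J_k=\mathbb E\|g_k\|_2^2$, with $J_{-1}=0$. Then
$$\begin{aligned}F_{k+1}&=F_k-\gamma\,\mathbb E\big[\|Ke_k\|_2^2+\|g_k\|_2^2-\|g_k-Ke_k\|_2^2\big]+\mathbb E\|\Delta_k\|_K^2\\&\le\Big(1-\frac{\lambda_n}{2\beta}\Big)F_k-\frac\gamma2J_k+\frac\gamma4J_{k-1}.\end{aligned}$$
Since $\lambda_n\le\beta$, the quantity $F_k+\frac\gamma2J_{k-1}$ contracts by the factor $1-\lambda_n/(2\beta)$ in every round. ∎

### A.5 Proof of Theorem 3

The eigenvalues of $M_rK$ are $1-\sigma_{q+1}/\sigma_i$ for $i\le q$, together with zeros. They all lie in $[0,1)$. Hence $I-M_rK$ is invertible and $0\preceq K-KM_rK\preceq K$. In particular, every entry of $K-KM_rK$ has modulus at most $\beta$.

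Let $g_t=K\widehat\alpha_t-y$ and $\bar g_t=K\alpha_t-y$. Let $\mu_t$ be the average of $|g_t(i)|$ over batch $t$, so that $\|b_t\|_1=\eta\mu_t$. Put $\Gamma=\eta k_{\min}/2$. The assumption on $\eta$ gives $\Gamma\ge1+2\beta/k_{\min}$.

We prove by induction that all entries of $g_t$ have the same strict sign and that $\|\bar g_t\|_\infty\le\Gamma\mu_t$. Both statements hold at $t=0$, where $g_0=\bar g_0=-(1,\dots,1)$.

By (2), $g_{t+1}=\bar g_t+Kb_t$. Every entry of $Kb_t$ has the sign opposite to $g_t$, and modulus at least $\eta k_{\min}\mu_t=2\Gamma\mu_t$. So all entries of $g_{t+1}$ have that sign, and
$$\mu_{t+1}\ge\Gamma\mu_t .$$
Also, $\bar g_{t+1}=\bar g_t+(K-KM_{r(t)}K)b_t$, which gives
$$\|\bar g_{t+1}\|_\infty\le(\Gamma+\eta\beta)\mu_t=\Gamma\Big(1+\frac{2\beta}{k_{\min}}\Big)\mu_t\le\Gamma\mu_{t+1}.$$
This completes the induction, and shows that $\|b_t\|_1\ge\eta\Gamma^t$.

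The stated bound follows because the finitely many matrices $I-M_rK$ are invertible. Finally, for fixed batches the iterates are linear in $y$. The targets with bounded iterates therefore form a subspace, and it does not contain $(1,\dots,1)$. ∎
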